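\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\est}{\widehat{\widetilde{SW}}{}_p^p}

\title{Streaming Sliced Optimal Transport via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming sliced Wasserstein (Stream-SW) estimates the sliced Wasserstein distance by keeping quantile sketches of projected sample streams. Nguyen proved that, with $n$ and $m$ samples, sketch sizes $k_1$ and $k_2$, and $L$ projections, its expected error is of order $\min\{k_1,k_2,\sqrt n,\sqrt m,\sqrt L\}^{-1}$. We give a simpler proof of this theorem, including a complete analysis of the sketch. We attach to the sketch a potential with values in $[0,1]$, and check that the variance added by any one compaction is paid for by the rise of the potential. This one inequality replaces the level-by-level analysis of the sketch, and the sampling error enters only as an initial value. The proof uses second moments alone. It gives the explicit constant $15R^p$ for the cost of order $p$ on a set of diameter $R$.
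\end{abstract}

\section{Introduction}
\label{sec:intro}

Optimal transport compares probability distributions through the geometry of the sample space, but it is costly in high dimension. The sliced Wasserstein (SW) distance \citep{rabin2012,bonneel2015} avoids much of this cost by averaging over one-dimensional projections, where transport reduces to matching quantiles.

When samples arrive in a stream and cannot all be stored, the quantiles must be approximated. The Stream-SW estimator of \citet{nguyen2026} does this with the KLL sketch of \citet{karnin2016}, which builds on the randomized halving of \citet{agarwal2012}. Nguyen's main result, Theorem~1 of that paper, bounds the combined error from sketching, sampling, and using finitely many projections. Later work studies other estimators, based on offline quantization \citep{akbari2026} or on cumulative distribution functions (CDFs) \citep{vauthier2026}. We know of no other proof of Nguyen's theorem.

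The main work in that proof is a variance bound for the sketch, obtained as in \citet{karnin2016}. One bounds the number of levels from above and from below, counts the compactions on each level, decomposes the error by levels, and sums a geometric series. This suggests a question: can the bound be verified by looking at a single compaction?

We show that it can. The proof makes three simplifications.

1. We introduce a potential, the weighted average of $(3/4)^{\text{depth}}$ over the items of the sketch. A compaction adds at most $9/k^2$ times the rise of this potential to the mean squared error. Since the potential stays in $[0,1]$, no compactions need to be counted.

2. We follow the error relative to the population CDF from the start. Sampling and sketching are then handled by one estimate, which is converted to a transport cost once.

3. We apply the Monte Carlo bound to the population costs. This removes the auxiliary estimator that keeps a sketch for every direction on the sphere.

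The potential is the new ingredient, and the remaining ideas are known. That a compaction changes a rank by a fair sign is due to \citet{agarwal2012}. The bound on the top weight is from \citet{karnin2016}, who also include unprocessed items in the rank when they analyze their sampler. Reducing the transport error to CDF errors follows \citet{nguyen2026}, and is classical for empirical measures \citep{bobkov2019}. The Monte Carlo bound is standard \citep{nadjahi2020}. Potentials are a basic tool of amortized analysis \citep{tarjan1985}, and \citet{domes2026} use one to bound the memory of a different quantile sketch.

\textbf{Organization.} Section~\ref{sec:prelim} recalls the distances. Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{sec:proofs}.

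\textbf{Notations.} We write $\mathbb S^{d-1}$ for the unit sphere, $\theta\sharp\mu$ for the image of $\mu$ under $x\mapsto\theta^\top x$, and $I(\cdot)$ for an indicator. A probability measure $\alpha$ on $\R$ has CDF $F_\alpha$ and quantile function $F_\alpha^{-1}(q)=\inf\{t:F_\alpha(t)\ge q\}$, $0<q<1$. Thus $F_\alpha^{-1}(q)\le t$ if and only if $q\le F_\alpha(t)$.

\section{Preliminaries}
\label{sec:prelim}

\textbf{One-dimensional Optimal Transport.} For $p\ge1$ and compactly supported probability measures $\alpha,\beta$ on $\R$, the Wasserstein distance is given by the classical formula \citep[Section~2]{bobkov2019}
\begin{equation}
\label{eq:quantile}
W_p^p(\alpha,\beta)=\int_0^1\big|F_\alpha^{-1}(q)-F_\beta^{-1}(q)\big|^p\,\mathrm dq .
\end{equation}
This is the only result that we quote.

\textbf{Sliced Wasserstein Distance.} Fix a probability measure $\sigma$ on $\mathbb S^{d-1}$. For compactly supported probability measures $\mu,\nu$ on $\R^d$, let
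\[
SW_p^p(\mu,\nu)=\E_{\theta\sim\sigma}\big[W_p^p(\theta\sharp\mu,\theta\sharp\nu)\big].
\]
The usual SW distance has $\sigma$ uniform. The choice of $\sigma$ plays no role below.

\section{Streaming Sliced Optimal Transport via a Potential}
\label{sec:main}

We describe the sketch, and then bound the error of a CDF value, of a one-dimensional cost, and of Stream-SW. Samples may arrive in any order, including an order that depends on their values. The coins of each sketch are independent of the samples, their order, and the projecting directions.

\subsection{Quantile Sketch}
\label{subsec:sketch}

\textbf{KLL sketch.} The sketch stores real numbers, called items. Each item has a height $h\ge1$ and a weight $w_h=2^{h-1}$, and new samples enter at height $1$. A \emph{compaction} at height $h$ consumes the stored items of that height, leaving out the largest if their number is odd. It sorts the consumed items and tosses a fresh fair coin to select either the odd or the even positions. The selected items move to height $h+1$ and the others are deleted, so the total weight is preserved.

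In the sketch of size $k$, when the current top height is $H'$, height $h$ is compacted once it holds at least $\lceil k(2/3)^{H'-h}\rceil+1$ items. (Other roundings affect only the constants; see Appendix~\ref{sec:additional}.) The schedule depends only on the numbers of items. Hence, for a stream of given length, the number of compactions, their heights, and the final top height $H$ are not random. Since $H'\le H$ and at most one item is left out,
\begin{equation}
\label{eq:size}
\text{every compaction at height $h$ consumes at least $k(2/3)^{H-h}$ items.}
\end{equation}

\textbf{Sketched measure.} Write $h(x)$ for the height of an item $x$. After $n$ samples, the \emph{sketched measure} is the probability measure $\frac1n\sum_x w_{h(x)}\delta_x$, where the sum runs over the stored items with multiplicity.

\subsection{Streaming CDF and One-dimensional Wasserstein Estimation}

\textbf{Streaming CDF estimation.} The first bound covers sampling and sketching together.

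\begin{proposition}
\label{prop:cdf}
Let $\widetilde\alpha$ be the sketched measure, with sketch size $k>0$, of $n$ i.i.d.\ samples from a probability measure $\alpha$ on $\R$. For every $t\in\R$,
\[
\E\Big[\big(F_{\widetilde\alpha}(t)-F_\alpha(t)\big)^2\Big]\le\frac1{4n}+\frac9{k^2}.
\]
\end{proposition}

Appendix~\ref{proof:cdf} contains the proof. The base $3/4$ of the potential used there comes from the identity $\frac23\cdot\frac34=\frac12$, which links the ratio of successive capacities to the ratio of successive weights.

\textbf{Streaming one-dimensional Wasserstein distance.} Integrating over $t$ turns the CDF bound into a bound on transport costs.

\begin{proposition}
\label{prop:1d}
Let $\alpha,\beta$ be probability measures on a common interval of length $R$. Let $\widetilde\alpha,\widetilde\beta$ be the sketched measures, with sizes $k_1,k_2>0$, of $n$ i.i.d.\ samples from $\alpha$ and $m$ i.i.d.\ samples from $\beta$. For every $p\ge1$,
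\[
\E\big|W_p^p(\widetilde\alpha,\widetilde\beta)-W_p^p(\alpha,\beta)\big|
\le R^p\Big(\frac6{k_1}+\frac6{k_2}+\frac1{\sqrt n}+\frac1{\sqrt m}\Big).
\]
\end{proposition}

We prove this in Appendix~\ref{proof:1d}.

\subsection{Streaming Sliced Wasserstein}

\begin{definition}[\citealp{nguyen2026}]
Let $\mu_n,\nu_m$ be the empirical measures of two streams $x_1,\dots,x_n$ and $y_1,\dots,y_m$ in $\R^d$. Draw $\theta_1,\dots,\theta_L$ i.i.d.\ from $\sigma$, independently of the streams. Let $\widetilde\alpha_l$ be the sketched measure of $(\theta_l^\top x_i)_{i\le n}$ with size $k_1$, and let $\widetilde\beta_l$ be that of $(\theta_l^\top y_i)_{i\le m}$ with size $k_2$. The Stream-SW estimator with $L$ projections is
\[
\est(\mu_n,\nu_m;k_1,k_2,L)=\frac1L\sum_{l=1}^LW_p^p(\widetilde\alpha_l,\widetilde\beta_l).
\]
\end{definition}

The following is Theorem~1 of \citet{nguyen2026}, with an explicit constant.

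\begin{theorem}
\label{thm:main}
Let $\mu$ and $\nu$ be probability measures on a compact subset of $\R^d$ of diameter $R>0$. Suppose that the two streams consist of $n$ i.i.d.\ samples from $\mu$ and $m$ i.i.d.\ samples from $\nu$. For all $p\ge1$, $k_1,k_2>1$ and $L\ge1$,
\begin{align*}
\E\Big|\est(\mu_n,\nu_m;k_1,k_2,L)-SW_p^p(\mu,\nu)\Big|
&\le R^p\Big(\frac6{k_1}+\frac6{k_2}+\frac1{\sqrt n}+\frac1{\sqrt m}+\frac1{2\sqrt L}\Big)\\
&\le\frac{15R^p}{\min\{k_1,k_2,\sqrt n,\sqrt m,\sqrt L\}}.
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{proof:main}, needs no independence between the two streams or between the coins of different sketches.

\section{Comparison with the Earlier Proof}
\label{sec:compare}

Table~\ref{tab:compare} lists the steps on which Nguyen's Theorem~1 depends. That paper also proves tail bounds. Its Theorem~1 does not need them, so we do not count them in the comparison, and we do not reprove them.

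\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs. Labels on the left refer to the appendix of \citet{nguyen2026}.}
\label{tab:compare}
\begin{tabular}{p{0.57\textwidth}p{0.35\textwidth}}
\toprule
Earlier proof & Present proof\\
\midrule
Fair sign of one compaction (A.1) & Kept, as \eqref{eq:error}\\
Upper bound on $H$ (A.1) & Kept, as $kw_H\le3n$\\
Lower bound on $H$, by summing capacities (A.1) & Not needed\\
Number of compactions on each level, for $k\ge4$ (A.1) & Not needed\\
Intermediate CDF and error for each level (A.1) & Not needed\\
Geometric sum over levels, giving $72/k^2$ (A.1, A.5) & Replaced by \eqref{eq:potential}, giving $9/k^2$\\
Transport error bounded by CDF errors (A.3, A.5) & Kept, as \eqref{eq:stability}\\
Second transport estimate for the sampling error (A.5) & Replaced by an initial value\\
Estimator with a sketch in every direction (A.5, A.6) & Not needed\\
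Monte Carlo variance (A.6) & Kept, for population costs\\
\bottomrule
\end{tabular}
\end{table}

The present proof also uses less about the sketch. The earlier lower bound on $H$ requires every level to finish within its capacity, whereas we use only the minimum size \eqref{eq:size} of a compaction. The earlier proof treats the errors of different compactions as independent, although whether a compaction affects a given query can depend on previous coins. Here it suffices that the current coin is fresh.

\section{Conclusion}
\label{sec:conclusion}

The error bound for Stream-SW follows from one monotone quantity: the mean squared CDF error minus $9/k^2$ times a bounded potential. The argument uses the projections only through the length of their range. It therefore applies unchanged to other random real-valued projections whose ranges lie in intervals of length $R$.

\appendix
\begin{center}
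{\Large\bf Supplement}
\end{center}
Appendix~\ref{sec:proofs} proves the three statements in order. Appendix~\ref{sec:additional} treats the rounding of capacities.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cdf}}
\label{proof:cdf}

Count the unread samples as items of height $1$. Then the total weight is always $n$, and only compactions change the weighted collection of items. Summing over the items present after $j$ compactions, define the error and the potential
\[
D_j=\frac1n\sum_x w_{h(x)}\,I(x\le t)-F_\alpha(t),
\qquad
\Phi_j=\frac1n\sum_x w_{h(x)}\Big(\frac34\Big)^{H-h(x)}\in[0,1].
\]
The initial error is that of the empirical CDF, so $\E D_0^2=F_\alpha(t)(1-F_\alpha(t))/n\le1/(4n)$. The final error is $F_{\widetilde\alpha}(t)-F_\alpha(t)$.

Consider the $j$th compaction, and let $h$ be its height. The consumed items that are at most $t$ form an initial segment of the sorted list. If $a$ of them are in odd positions and $b$ in even positions, then $a-b\in\{0,1\}$. Their weight changes from $(a+b)w_h$ to either $2aw_h$ or $2bw_h$. Thus $D_j=D_{j-1}\pm(a-b)w_h/n$, with a fair sign independent of $(D_{j-1},a,b)$, and
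\begin{equation}
\label{eq:error}
\E D_j^2-\E D_{j-1}^2\le\Big(\frac{w_h}{n}\Big)^2 .
\end{equation}

By \eqref{eq:size}, the same compaction lifts a weight of at least $k(2/3)^{H-h}w_h$ by one level. The coefficient of this weight in the potential grows by a third, so
\begin{equation}
\label{eq:potential}
\Phi_j-\Phi_{j-1}
\ge\frac{k(2/3)^{H-h}w_h}{n}\cdot\frac13\Big(\frac34\Big)^{H-h}
=\frac{k\,w_h^2}{3n\,w_H}
\ge\frac{k^2}{9}\Big(\frac{w_h}{n}\Big)^2 .
\end{equation}
The last step uses $kw_H\le3n$. This holds because the compaction that created height $H$ lifted a weight of at least $(2k/3)w_{H-1}=kw_H/3$, out of a total of $n$.

By \eqref{eq:error} and \eqref{eq:potential}, the quantity $\E[D_j^2-9\Phi_j/k^2]$ never increases. Hence, for every $j\ge0$ up to and including the last,
\[
\E D_j^2\le\E D_0^2+\frac9{k^2}\,\E[\Phi_j-\Phi_0]\le\frac1{4n}+\frac9{k^2}.
\]
This proves the proposition. \qed

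\subsection{Proof of Proposition~\ref{prop:1d}}
\label{proof:1d}

Translate the interval to $[0,R]$. It also carries $\widetilde\alpha$ and $\widetilde\beta$, since every item is a sample. Let $g(t)=pt^{p-1}+p(R-t)^{p-1}$, so that $\int_0^Rg=2R^p$. For $y\in[0,R]$, the function $t\mapsto|t-y|^p$ is Lipschitz on $[0,R]$, and its derivative is at most $g(t)$ in absolute value almost everywhere. Changing one argument at a time gives, for $x,x',y,y'\in[0,R]$,
\[
\big||x'-y'|^p-|x-y|^p\big|
\le\int_0^R\Big(\big|I(x'\le t)-I(x\le t)\big|+\big|I(y'\le t)-I(y\le t)\big|\Big)g(t)\,\mathrm dt .
\]
Take $x,x',y,y'$ to be the $q$-quantiles of $\alpha,\widetilde\alpha,\beta,\widetilde\beta$. Then $I(x\le t)=I(q\le F_\alpha(t))$, and likewise for the other three. Integrating over $q\in(0,1)$ and using \eqref{eq:quantile}, we get
\begin{equation}
\label{eq:stability}
\big|W_p^p(\widetilde\alpha,\widetilde\beta)-W_p^p(\alpha,\beta)\big|
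\le\int_0^R\Big(\big|F_{\widetilde\alpha}(t)-F_\alpha(t)\big|+\big|F_{\widetilde\beta}(t)-F_\beta(t)\big|\Big)g(t)\,\mathrm dt .
\end{equation}
By Proposition~\ref{prop:cdf} and Cauchy--Schwarz, the sum in parentheses has expectation at most
$\frac1{2\sqrt n}+\frac3{k_1}+\frac1{2\sqrt m}+\frac3{k_2}$
for every $t$. Integrating against $g$ multiplies this by $2R^p$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $Y_l=W_p^p(\theta_l\sharp\mu,\theta_l\sharp\nu)$. The error of the estimator equals
\[
\frac1L\sum_{l=1}^L\Big(W_p^p(\widetilde\alpha_l,\widetilde\beta_l)-Y_l\Big)
+\frac1L\sum_{l=1}^L\Big(Y_l-SW_p^p(\mu,\nu)\Big).
\]
Given $\theta_l$, the projected samples are i.i.d.\ from $\theta_l\sharp\mu$ and from $\theta_l\sharp\nu$, and these two measures lie in a common interval of length $R$. Proposition~\ref{prop:1d}, applied conditionally on $\theta_l$ to each summand, bounds the expected absolute value of the first average by $R^p(6/k_1+6/k_2+1/\sqrt n+1/\sqrt m)$.

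The $Y_l$ are i.i.d., lie in $[0,R^p]$, and have mean $SW_p^p(\mu,\nu)$. The second average therefore has second moment at most $R^{2p}/(4L)$, and expected absolute value at most $R^p/(2\sqrt L)$. Adding the two bounds proves the first inequality. The second follows from $6+6+1+1+\frac12\le15$. \qed

\section{Additional Materials}
\label{sec:additional}

\textbf{Rounding of capacities.} \citet{nguyen2026} writes the capacity as $[\kappa]+1$, where $\kappa=k(2/3)^{H'-h}$. We have read the bracket as a ceiling, as in \citet{karnin2016}. If it is read as the floor or the nearest integer, a nonempty compaction consumes $s\ge\max\{2,\lfloor\kappa\rfloor\}$ items, so $\kappa<s+1\le3s/2$. Then \eqref{eq:size} holds with $2k/3$ in place of $k$. The same proof gives Theorem~\ref{thm:main} with $9/k_i$ in place of $6/k_i$, and with $21R^p$ in place of $15R^p$.

\end{document}
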